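# Finite Regret without a Failure Probability in Deterministic Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

De Freitas, Smola and Zoghi (2012) showed that a Gaussian process (GP) sample observed without noise can be maximized with finite cumulative regret, except on an event of prescribed probability $\alpha>0$. We ask for which kernels $\alpha$ can be zero. Let $M_k^2$ be the moment of order $2k$ of the spectral measure, and let $\ell_k=M_{k-1}/M_k$. Under a mild regularity condition, almost surely finite regret is attainable if and only if $\sum_k\ell_k=\infty$. The expected regret is governed by a length,
$$\rho=\frac2\pi\lim_{n\to\infty}\sum_{\ln\ln n<k\le n}\ell_k .$$
Whenever this limit exists, the expected regret can be kept bounded on convex domains of diameter less than $\rho$, and cannot on those of diameter greater than $\rho$. Every $\rho\in[0,\infty]$ occurs. For a class of infinitely smooth kernels we also find the optimal growth of the regret, with its leading constant: the ball of radius $\rho$ around the maximizer is explored at no first-order cost, and the rest of the domain must be sampled at a Nyquist density.

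## 1 Introduction

Consider a sample $f$ of a stationary GP on a compact convex set $\mathcal D\subset\mathbb R^d$ with nonempty interior, and let $x_M$ be a maximizer of $f$. An algorithm chooses points $x_1,x_2,\ldots\in\mathcal D$ one at a time, sees each $f(x_t)$ exactly, and pays
$$R_T=\sum_{t\le T}r(x_t),\qquad r(x)=f(x_M)-f(x).$$
This models the tuning of a deterministic system that stays in service, so that every poor trial has a cost.

The Branch and Bound algorithm of de Freitas et al. (2012) keeps $R_T$ bounded by permanently discarding regions that are unlikely to contain $x_M$. With probability up to $\alpha$, it discards the wrong region. The same paper observes that the Upper Confidence Bound (UCB) rule of Srinivas et al. (2010), which discards nothing, pays for repeatedly returning to poor regions. Must an algorithm accept one of these two defects?

It may seem so. Finite regret forces $x_t\to x_M$, which leaves whole balls unvisited, and any of them might hide a higher peak. However, exact observations near one point reveal the derivatives of $f$ there, and these carry information about distant regions. Near $x_M$, such observations are almost free. The question is how far this information travels.

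Overlooking the maximum for $T$ steps costs order $T$. To keep the expected regret bounded, an algorithm must therefore reduce the posterior standard deviation to about $(\ln T)^{-1/2}$ everywhere. We show that observations near a single point achieve this accuracy up to a definite distance $\rho$ and no further. We call $\rho$ the *reach* of the kernel.

Later refinements of Branch and Bound (Kawaguchi et al., 2015; Tran-The et al., 2021) retain a failure probability. The closest result to ours is that of Iwazaki (2025). He proves bounded regret for functions with a known bound on their reproducing kernel Hilbert space (RKHS) norm, for squared exponential kernels and Matérn kernels with $\nu>d$. Liu (2026) adds the case $\nu=d$. Samples from these priors have infinite RKHS norm. For them, Iwazaki notes an $O(\sqrt{\ln T})$ bound and asks whether constant regret is possible. Our classification shows in particular that it is possible for the squared exponential kernel and for no Matérn kernel.

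That a smooth process can be determined by local data is classical (Levinson & McKean, 1964). In optimization, Vazquez & Bect (2010) and Yarotsky (2013) met this phenomenon as an obstacle to the consistency of Expected Improvement. We use it as a means of exploration. Our extrapolation estimate belongs to the quantitative Denjoy–Carleman theory of Bang (1953), Nazarov et al. (2002) and Koehler & Wu (2025), and uses Carleman's Poisson integral method. Nazarov et al. trace a constant $2/\pi$ in this theory to Hirschman (1950). Our contribution is the link to regret, together with matching lower bounds for arbitrary adaptive designs in every dimension.

## 2 Gaussian process bandits

### 2.1 Gaussian processes

We assume that $f\sim\mathrm{GP}(0,\kappa)$ has continuous paths and that
$$\kappa(x,x')=\int e^{i\xi\cdot(x-x')}\,S(d\xi),$$
where $S$ is a known symmetric probability measure other than the point mass at $0$. Algorithms may be randomized, and ties are broken measurably. Given the history $\mathcal F_t$, the function $f$ is a GP with mean $\mu_t$ and standard deviation $\sigma_t$. The latter depends only on the set $X$ of sampled points, so we also write it as $\sigma_X$. The optimal expected regret is $R_T^*=\inf\mathbb E R_T$, where the algorithm may depend on $T$.

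Define
$$M_k^2=\int|\xi|^{2k}\,S(d\xi),\qquad \ell_k=\frac{M_{k-1}}{M_k},\qquad F(s)=\sum_{1\le k\le s}\ell_k,$$
with $\ell_k=0$ if $M_k=\infty$. For $d=1$, the numbers $M_1$ and $M_2$ are the derivative bounds in Lemma 1 of de Freitas et al. (2012). By Cauchy–Schwarz, the lengths $\ell_k$ are nonincreasing. Put
$$W_n(s)=\prod_{k\le n}\max(1,\ell_ks)=\max_{0\le k\le n}\frac{s^k}{M_k},\qquad W=\sup_nW_n,\qquad V=\ln W.$$
The reach is
$$\rho=\frac2\pi\lim_{s\to\infty}\big(F(s)-F(\ln\ln s)\big)\in[0,\infty].$$
Statements that mention $\rho$ assume that this limit exists.

Our lower bounds need the spectrum to have no gaps. We call $\kappa$ **regular** if $S$ has a density satisfying
$$S(\xi)\ge c\,(1+|\xi|)^{-2b}\,W(|\xi|)^{-2}$$
for some $c>0$ and $b\ge d$. Lemma 1 gives a simple sufficient condition.

For exact asymptotics we also use the following condition.

**(RV)** $\rho<\infty$, and for some $\gamma>0$ we have $V(\lambda s)/V(s)\to\lambda^\gamma$ as $s\to\infty$, for all $\lambda>0$.

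Under (RV) all $M_k$ are finite, and we define the frequency $\omega_T$ by
$$W(\omega_T)^2=\ln T.$$
We write $B(x,a)$ for the open ball (empty if $a\le0$), $|\cdot|$ for volume or cardinality, and $v_d=|B(0,1)|/(2\pi)^d$. Thus $v_d\omega^d$ is the Nyquist density for frequencies up to $\omega$. Cubes are closed and parallel to the axes.

### 2.2 Surrogates for optimization

We keep the posterior mean and take the confidence width from a rougher kernel. Let $H^p$ be the Sobolev space on the interior of $\mathcal D$ with $p=3d+1$, so that $H^p\subset C^{2d+1}(\mathcal D)$. Set
$$\tau_t(x)=\sup\{|g(x)|:\ \|g\|_{H^p}\le1,\ g(x_1)=\dots=g(x_t)=0\}.$$
This is the posterior standard deviation for the reproducing kernel of $H^p$. Our surrogate is $\mu_t+\tau_t$. It has no confidence parameter, and it dominates $f$ whenever $\|f-\mu_t\|_{H^p}\le1$.

### 2.3 Our algorithm

Fix tensor grids $G_n\subset\mathcal D$ with $n$ points per axis, and numbers $0<\delta_n\le n^{-d-2}$. When $F(\infty)=\infty$, we use the $\delta_n$ of Proposition 3. The *cluster* of order $n$ at $x$ is
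$$\mathcal K_n(x)=(1-\delta_n)x+\delta_nG_n\subset\mathcal D.$$

> **Algorithm 1.** For rounds $n=1,2,\ldots$:
>
> - **Optimize.** Repeat $n^d$ times: sample a maximizer of $\mu_t+\tau_t$ and update.
> - **Extrapolate.** Let $x^+$ be the best point sampled so far. Sample $\mathcal K_n(x^+)$.

The second stage costs essentially no more than the first. Its purpose is to shrink $f-\mu_t$ on the whole domain, so that the surrogate eventually becomes a true upper bound.

## 3 Analysis

### 3.1 Approximation results

Lemmas 1, 2 and 4 are preparatory. Lemma 2 is a variant of Lemma 3 of Iwazaki (2025). Propositions 3 and 5 are the main estimates, and together they identify $\rho$ as the range of extrapolation. All proofs are in Section 5.

**Lemma 1 (Length Scales).**

1. $S\{|\xi|\ge s\}\le W(s)^{-2}$.
2. If $\rho<\infty$, then $F(s^j)-F(s)\to0$ for each fixed $j\ge1$, and $V(s)=o(s)$. In particular, $\gamma\le1$ under (RV).
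3. Suppose that $S$ has density $e^{-2Q(|\xi|)}$, with $Q$ nondecreasing and $Q(e^u)$ convex in $u$. Then $\kappa$ is regular, and $Q(s)-O(\ln s)\le V(s)\le Q(s+1)+O(1)$.
4. Let $I(s)=\int_0^sV(u)u^{-2}du$. Then $I(\infty)=F(\infty)$. If $V(s)=o(s)$ and $I(s)-I(\ln\ln s)\to c<\infty$, then $\rho=2c/\pi$.

**Lemma 2 (Summable Widths).** There is a constant $C$ such that $\sum_t\tau_{t-1}(x_t)\le C$ for every sequence in $\mathcal D$.

**Proposition 3 (Extrapolation).** If $F(\infty)=\infty$, the $\delta_n$ can be chosen so that:

1. $\sup_{x,x_0\in\mathcal D}\sigma_{\mathcal K_n(x_0)}(x)\to0$.
2. For each $a<\rho$ and all large $n$, we have $\sigma_{\mathcal K_n(x_0)}(x)\le1/\ln n$ for all $x,x_0\in\mathcal D$ with $|x-x_0|\le a$.

**Lemma 4 (Nyquist Designs).** Assume (RV). Given a cube $\mathcal C$ and $\eta>0$, there is $\varepsilon>0$ such that, for large $T$, some set $Z_{\mathcal C}\subset\mathcal C\cap\mathcal D$ satisfies
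$$|Z_{\mathcal C}|\le(1+\eta)v_d|\mathcal C|\,\omega_T^d,\qquad \sup_{\mathcal C\cap\mathcal D}\sigma_{Z_{\mathcal C}}\le(\ln T)^{-1/2-\varepsilon}.$$

**Proposition 5 (Limits of Extrapolation).** Let $\kappa$ be regular. Fix $a>\rho$ and a cube $\mathcal C\subset\mathcal D$. Consider sets $X\cup Y\subset\mathcal D$ of at most $T$ points, where $Y$ lies in a ball at distance at least $a$ from $\mathcal C$. The following hold uniformly over such sets as $T\to\infty$.

1. If $|X|\le K$ for a fixed $K$, then $\sup_{\mathcal C}\sigma_{X\cup Y}\ge(\ln T)^{-o(1)}$.
2. Assume (RV) and fix $\eta\in(0,1)$. Suppose that $|X|\le\omega_T^{d+1}$ and that at most $(1-\eta)v_d|\mathcal C|\omega_T^d$ points of $X$ are interior to $\mathcal C$. Then $\sup_{\mathcal C}\sigma_{X\cup Y}\ge(\ln T)^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$.

### 3.2 Finiteness of regret

The first theorem says when the failure probability can be removed.

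**Theorem 6.**

1. If $\sum_k\ell_k=\infty$, then Algorithm 1 has $R_\infty<\infty$ almost surely.
2. If $\sum_k\ell_k<\infty$ and $\kappa$ is regular, then every algorithm with $\mathbb P(R_\infty<\infty)>0$ also has $\mathbb P(r(x_t)\ge1\text{ for all }t)>0$.

In expectation, the answer also depends on the size of the domain.

**Theorem 7.**

1. If $\operatorname{diam}\mathcal D<\rho$, then Algorithm 1 has $\mathbb ER_\infty<\infty$.
2. If $\operatorname{diam}\mathcal D>\rho$ and $\kappa$ is regular, then $R_T^*\to\infty$.

The last theorem gives the cost of the part of the domain that is out of reach.

**Theorem 8.** If $\kappa$ is regular and satisfies (RV), then
$$\lim_{T\to\infty}\frac{R_T^*}{\omega_T^d}=v_d\;\mathbb E\int_{\mathcal D\setminus B(x_M,\rho)}\big(f(x_M)-f(x)\big)\,dx .$$

Two comments are in order. First, the positive parts of Theorems 6 and 7 need neither regularity nor any assumption on the shape of $f$ near its maximum. Second, for the densities in Lemma 1.3, parts 3 and 4 of that lemma turn the criterion of Theorem 6 into Krein's condition $\int_1^\infty Q(s)s^{-2}ds=\infty$.

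**Corollary 9.** In every dimension:

1. Squared exponential and rational quadratic kernels have $\rho=\infty$, so Algorithm 1 has $\mathbb ER_\infty<\infty$ on every $\mathcal D$.
2. For a Matérn kernel of any smoothness, no algorithm has almost surely finite regret, and $R_T^*\to\infty$.
3. If $S(\xi)\propto e^{-|\xi|^\gamma}$ with $0<\gamma<1$, then
$$R_T^*\sim v_d\,|\mathcal D|\;\mathbb E\big[\max_{\mathcal D}f\big]\;(\ln\ln T)^{d/\gamma}.$$
4. Let $L(u)=\ln u\cdot\ln\ln u\cdots$ be the product of those iterated logarithms of $u$ that exceed $1$, and let $c>0$. If
$$S(\xi)\propto\exp\Big(-c\int_0^{|\xi|}\frac{du}{L(u)}\Big),$$
then $\kappa$ is regular, (RV) holds, and $\rho=2c/\pi$.

**Remark 10.** In the last example, Algorithm 1 has almost surely finite regret on every domain. Yet once the diameter exceeds $2c/\pi$, every algorithm has infinite expected regret.

## 4 Discussion

The failure probability in the finite regret guarantee of de Freitas et al. (2012) can be removed for quasi-analytic kernels, and is unavoidable for all other regular kernels. Infinite differentiability does not suffice. The threshold for bounded expected regret lies only slightly inside the quasi-analytic class: in Corollary 9.4, $F(n)$ grows like the number of logarithms needed to bring $n$ below $1$.

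These results concern the information in exact observations. Recovering high derivatives from a cluster is badly conditioned, so Algorithm 1 is not meant for finite precision. We have not settled the boundary case $\operatorname{diam}\mathcal D=\rho$. Theorem 8 does not cover slowly varying $V$, and the lower bounds do not cover spectra with gaps.

## 5 Proofs

### 5.1 Approximation results

Constants $c,C$ may change from line to line. We write $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$. Three standard tools are used repeatedly.

**Variance and norm.** If $S$ has a positive density, the norm of the RKHS $\mathcal H$ is given by $\|h\|_{\mathcal H}^2=\int|\hat h|^2/S$. By Lemma 2 of de Freitas et al. (2012),
$$|h(z)|\le\sigma_X(z)\,\|h\|_{\mathcal H}\quad\text{if }h\text{ vanishes on }X.\tag{1}$$

**Mollifiers** (cf. Hörmander, 1983, §1.3). Given summable widths $\beta_k\ge0$, let $\Phi$ be the convolution of the uniform laws on the cubes $[-\sqrt d\beta_k,\sqrt d\beta_k]^d$. It is supported within distance $d\sum\beta_k$ of $0$. Its characteristic function is bounded in modulus by $\prod_k\min(1,1/(\beta_k|\xi|))$.

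We often take $\beta_k=m^{-2}$ for $k\le m$ and $\beta_k=K\ell_k$ for $m<k\le n$, and then write $\Phi_{m,n,K}$. For these widths, comparing factors one by one gives
$$W_n(Ks)\prod_{k\le n}\min\Big(1,\frac1{\beta_ks}\Big)\le\max(1,K\ell_1m^2)^m.\tag{2}$$

**A Poisson integral.** Let
$$\phi(\zeta)=\frac2\pi\int_0^\zeta\frac{\arctan u}{u}\,du=\frac2\pi\int_1^\infty\arctan(\zeta/v)\,\frac{dv}v .$$
This function is analytic for $\operatorname{Re}\zeta>0$ and continuous up to the imaginary axis. Near $0$ it equals $2\zeta/\pi+O(|\zeta|^3)$. On $[0,\infty)$ it is increasing, concave and unbounded.

For $z$ in the lower half-plane, $\frac2\pi\operatorname{Re}\arctan(iz/v)$ is the harmonic measure of $\{s\in\mathbb R:|s|>v\}$. Hence $\operatorname{Re}\phi(iz)$ is the Poisson integral of $\ln^+|s|$. On a horizontal line, each of these harmonic measures is smallest at the imaginary axis. Since also $\ln^+\ge\ln$,
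$$\operatorname{Re}\phi(iz)\ge\max(\phi(y),\ln|z|)\quad\text{when }\operatorname{Im}z=-y<0.\tag{3}$$

**Proof of Lemma 1.**

1. Apply Markov's inequality to each moment.

2. Finiteness of $\rho$ forces $\ell_k\to0$, so
$$F(s^2)-F(s)=F(\ln\ln s+\ln2)-F(\ln\ln s)+o(1)\to0.$$
Iteration gives the first claim. Next, $k\ell_{2k}\le F(2k)-F(k)\to0$. Therefore $N(s):=\#\{k:\ell_ks>1\}$ is $o(s)$, and so is $V(s)=\int_0^sN(u)\,du/u$.

3. For $s\ge1$, convexity gives $q\ge0$ with $Q(t)\ge Q(s)+q\ln(t/s)$ for all $t>0$. In particular $s^qe^{-Q(s)}\ge e^{-Q(1)}$. If $q<d$, then $e^{Q(s)}\le Cs^d$. Otherwise let $k=\lfloor q\rfloor-d$, so that
$$M_k^2\le1+Cs^{2q}e^{-2Q(s)}\int_1^\infty t^{-d-1}dt\le Cs^{2q}e^{-2Q(s)}.$$
In both cases $W(s)\ge cs^{-d-1}e^{Q(s)}$. This gives regularity and the lower bound on $V$. The upper bound follows from part 1 and $S\{s\le|\xi|\le s+1\}\ge ce^{-2Q(s+1)}$.

4. We have $I(s)=\sum_k\ell_k\psi(\ell_ks)$, where $\psi(t)=\int_0^tu^{-2}\ln^+u\,du$ increases to $1$. Thus $I(\infty)=F(\infty)$. If $V(s)=o(s)$, then $N(s)\le V(es)=o(s)$. Together with $1-\psi(t)\le(1+\ln^+t)/t$, this gives
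$$I(s)\le F(s)\le I(s^2)+O(s^{-1}\ln s)$$
for large $s$. As in part 2, the hypothesis implies $I(s^2)-I(s)\to0$. Hence $F-I\to0$. ∎

**Proof of Lemma 2.** Let $e_x\in H^p$ represent evaluation at $x$. Then $\tau_{t-1}(x_t)$ is the distance from $e_{x_t}$ to the span of its predecessors. Taylor expansion of order $2d$ on cells of diameter $O(j^{-1/d})$ shows that all $e_x$ lie within $Cj^{-(2d+1)/d}$ of one subspace of dimension $j$.

Suppose that $2j$ terms of the series are at least $\varepsilon$. The Gram determinant of the corresponding vectors is then at least $\varepsilon^{4j}$. The $j$ largest eigenvalues of the Gram matrix sum to at most $Cj$. The $j$ smallest sum to at most $Cj\cdot j^{-(4d+2)/d}$. The arithmetic–geometric mean inequality gives $\varepsilon^4\le Cj^{-(4d+2)/d}$. So the $2j$-th largest term is $O(j^{-1-1/(2d)})$, which is summable. ∎

**Proof of Proposition 3.** All moments are finite, so $f$ is smooth. Let $\mathcal J_n\subset L^2(\mathbb P)$ be the span of the derivatives of $f$ at $0$ of order less than $n$. Let $d_n(x)$ be the distance from $f(x)$ to $\mathcal J_n$.

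*Clusters determine derivatives.* Fix $g_0\in G_n$. A polynomial of degree less than $n$ is determined by its values on $G_n-g_0$. By Taylor's formula, each generator of $\mathcal J_n$ is therefore an $L^2$ limit, as $\delta\to0$, of linear combinations of the values of $f$ on $\delta(G_n-g_0)$. Choose $\delta_n$ so small that the unit ball of $\mathcal J_n$ lies within $1/n$ of the span of these values. By stationarity,
$$\sigma_{\mathcal K_n(x_0)}(x)\le d_n(x-x_0')+1/n,\qquad x_0'=(1-\delta_n)x_0+\delta_ng_0.$$
Since $|x_0'-x_0|\le\delta_n\operatorname{diam}\mathcal D$, it suffices to show that $\sup_{|x|\le a}d_n(x)$ tends to $0$ for every $a$, and is $o(1/\ln n)$ for every $a<\rho$.

*Derivatives determine distant values.* Fix $\theta\in(0,1)$. By factoring a positive polynomial, we obtain $P$ of degree $n$, with all its zeros in the open upper half-plane, such that
$$|P(s)|^2=\sum_{k=0}^n\frac{(\theta s)^{2k}}{M_k^2}\ \ge\ W_n(\theta|s|)^2\qquad(s\in\mathbb R).$$
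In the lower half-plane, $\ln|P|$ is the Poisson integral of its boundary values. So (3) gives
$$|P(z)|\ge\theta\ell_1|z|\exp\sum_{k=2}^n\phi(\theta\ell_ky)\qquad(\operatorname{Im}z=-y<0).$$

Write $x=|x|\mathbf u$, with $\mathbf u$ a unit vector and $|x|\le a$. Let $q$ be the polynomial of degree less than $n$ that interpolates $e^{i|x|z}$ at the zeros of $P$, with multiplicity. Hermite's remainder formula, with the contour closed in the upper half-plane, reads
$$e^{i|x|s}-q(s)=\frac{P(s)}{2\pi i}\int_{\operatorname{Im}z=-y}\frac{e^{i|x|z}\,dz}{P(z)(z-s)}.$$
The integral of $1/(|z||z-s|)$ along this line is at most $\pi/y$. Also $\int|P(\xi\cdot\mathbf u)|^2S(d\xi)\le(1-\theta^2)^{-1}$. In the spectral representation of $f$, the function $q(\xi\cdot\mathbf u)$ corresponds to a combination of derivatives at $0$ of order less than $n$. Taking real parts, we obtain for every $y>0$
$$d_n(x)\le\frac{1}{2\theta\ell_1y\sqrt{1-\theta^2}}\exp\Big(ay-\sum_{k=2}^n\phi(\theta\ell_ky)\Big).$$
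For fixed $y$ the sum diverges as $n\to\infty$, which proves part 1.

*Choice of parameters.* Take $y=t/(\theta\ell_m)$, with $t>0$ fixed and $m\le n$. Use monotonicity of $\phi$ for $k\le m$ and concavity for $k>m$ to get
$$d_n(x)\le C\exp\Big(-(m-1)\phi(t)+y\Big[a-\theta\,\frac{\phi(t)}t\big(F(n)-F(m)\big)\Big]\Big).$$
If $\rho=\infty$, take $\theta=1/2$, $\phi(t)=2$ and $m=\lfloor\ln\ln n\rfloor$.

If $a<\rho<\infty$, take $m=\lfloor(\ln\ln n)^2\rfloor$, so that $F(n)-F(m)\to\pi\rho/2$ by Lemma 1.2. Then choose $\theta$ near $1$ and $t$ near $0$ with $\theta\frac{\phi(t)}t\frac{\pi\rho}2>a$.

In both cases the bracket is eventually negative, and $d_n(x)=O((\ln n)^{-2})$. ∎

**Proof of Lemma 4.** Choose $\lambda>1$ with $\lambda^{3d}<1+\eta$, and put $\omega=\lambda\omega_T$. Let $\mathcal C^+$ be $\mathcal C$ dilated by $\lambda$ about its centre. Let $\mathcal V$ be the space of $\mathcal C^+$-periodic trigonometric polynomials with frequencies of norm at most $\lambda\omega$. Its dimension is $N\sim\lambda^{3d}v_d|\mathcal C|\omega_T^d$.

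Fix a smooth $\chi_0$, supported in the interior of $\mathcal C^+$ and equal to $1$ near $\mathcal C$. Let $\chi=\chi_0*\Phi$, where $\Phi$ has $m=\lfloor\beta(\lambda-1)\omega/e\rfloor$ widths equal to $\beta/m$. For a small fixed $\beta$, the function $\chi$ is supported in $\mathcal C^+$ and equals $1$ on $\mathcal C$. Moreover $|\hat\chi|\le e^{-m}|\hat\chi_0|$ outside $B(0,(\lambda-1)\omega)$.

Let $|\xi|\le\omega$. Truncating the Fourier series of $\chi(x)e^{i\xi\cdot x}$ on $\mathcal C^+$ shows that $e^{i\xi\cdot x}$ is within $Ce^{-m}$ of an element of $\mathcal V$, uniformly on $\mathcal C$.

Restrict $\mathcal V$ to $\mathcal C\cap\mathcal D$, and let $Z_{\mathcal C}=\{z_j\}$ maximize the modulus of the interpolation determinant of a basis of the restricted space. There are at most $N$ nodes. By Cramer's rule, the Lagrange functions $L_j$ are bounded by $1$ on $\mathcal C\cap\mathcal D$. The error $|e^{i\xi\cdot x}-\sum_jL_j(x)e^{i\xi\cdot z_j}|$ is therefore at most $1+N$ for all $\xi$, and at most $(1+N)Ce^{-m}$ for $|\xi|\le\omega$. Integrating its square against $S$ and using Lemma 1.1–1.2,
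$$\sigma_{Z_{\mathcal C}}(x)\le(1+N)\big(Ce^{-m}+W(\omega)^{-1}\big)=(\ln T)^{-\lambda^\gamma/2+o(1)}.\qquad∎$$

To prove Proposition 5 we need functions that vanish on the design. When $F(\infty)=\infty$, the space $\mathcal H$ contains no bump functions. We therefore construct functions of finite smoothness and then correct them. Fix $\lambda>1$ and define
$$\|g\|_{n,j}=\big\|\hat g(\xi)\,(1+|\xi|)^{b+jd}\,W_n(\lambda^j|\xi|)\big\|_{L^2},$$
with $W_\infty=W$. Regularity gives $\|g\|_{\mathcal H}\le C\|g\|_{\infty,0}$.

**Lemma 11 (Finite Smoothness Suffices).** Suppose that $\ell_k\to0$, and fix $j\ge0$. Let $J$ be large and $n=J^2$. If $g$ vanishes on a set $X$ of at most $J$ points and $z\in\mathbb R^d$, then some $h$ vanishing on $X$ satisfies
$$h(z)=g(z),\qquad\|h\|_{\infty,j}\le C\|g\|_{n,j+1}.$$
Neither $C$ nor the threshold for $J$ depends on $g$, $X$ or $z$.

**Proof.** We may assume $z\notin X$. Let $U(|\xi|)$ and $\tilde U(|\xi|)$ be the weights in $\|\cdot\|_{\infty,j}$ and $\|\cdot\|_{n,j+1}$. Choose coefficients $c_x$ so that
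$$\Psi(\xi)=e^{i\xi\cdot z}-\sum_{x\in X}c_xe^{i\xi\cdot x}$$
minimizes $\sigma=\|\Psi/U\|_{L^2}$. By orthogonality, the function with transform $\overline\Psi/(\sigma U^2)$ vanishes on $X$, has unit norm, and equals $\sigma$ at $z$. Also
$$|g(z)|=\Big|\int\Psi\hat g\Big|\le\|\Psi/\tilde U\|_{L^2}\,\|g\|_{n,j+1}.$$
So it suffices to prove $\|\Psi/\tilde U\|_{L^2}\le C\sigma$.

Put $\Lambda=1/(\lambda^j\ell_n)$, which lies in $[2,\infty]$ for large $J$. On $[0,\Lambda]$ we have $U\le\tilde U$. It remains to treat radii $s>\Lambda$.

We use the Turán–Nazarov inequality (Nazarov, 1993): if $q$ is a linear combination of at most $J+1$ exponentials $e^{ia_kt}$ with real $a_k$, and $\mathcal E$ is a subset of positive measure of an interval $\mathcal I$, then
$$\sup_{\mathcal I}|q|\le(A|\mathcal I|/|\mathcal E|)^J\sup_{\mathcal E}|q|,$$
where $A\ge1$ is an absolute constant.

Apply it to $q(t)=\Psi(t\mathbf u)$, for a unit vector $\mathbf u$, with $\mathcal I=[0,s]$. Let $\mathcal E$ be the part of $[\Lambda/2,\Lambda]$ on which $|q|^2\le\frac4\Lambda\int_{\Lambda/2}^\Lambda|q|^2$. Then $|\mathcal E|\ge\Lambda/4$. Integrating over the unit sphere,
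$$\int|\Psi(s\mathbf u)|^2d\mathbf u\le2\,(4As/\Lambda)^{2J}\,U(\Lambda)^2\sigma^2.$$
Once $\lambda^J\ge4A$, we also have
$$W_n(\lambda^{j+1}s)=W(\lambda^j\Lambda)\,(\lambda s/\Lambda)^n\ge W(\lambda^j\Lambda)\,(4As/\Lambda)^J.$$
The spherical integral is thus at most $2\sigma^2\tilde U(s)^2(1+s)^{-2d}$. Divide by $\tilde U(s)^2$ and integrate against $s^{d-1}ds$. ∎

**Proof of Proposition 5.** Choose $\lambda>1$ with $\lambda^2\rho<a$. For part 2, require also $\lambda^{-5d}>1-\eta/2$.

*Step 1: a function vanishing on a half-line.* Let $n=T^2$ and $m=\lfloor\sqrt{\ln\ln n}\rfloor$. Fix $\chi\in C_c^\infty(0,\infty)$ with $\chi(a-\lambda^2\rho)=1$. Define $w$ on $\mathbb R$ by
$$\hat w(s)=\hat\chi(s)\Big(\frac{\sin(s/m^2)}{s/m^2}\Big)^m\exp\Big(-\sum_{m<k\le n}\phi(i\lambda^2\ell_ks)\Big).$$
For large $m$, the first two factors form the transform of a function supported in $(0,\infty)$. The last factor is analytic and bounded by $1$ in the lower half-plane. By the Paley–Wiener theorem, $w=0$ on $(-\infty,0]$.

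By Lemma 1.2, $F(n)-F(m)\to\pi\rho/2$. Since $\ell_m\to0$, the last factor tends to $e^{-i\lambda^2\rho s}$ for each real $s$. Dominated convergence gives $w(a)\to\chi(a-\lambda^2\rho)=1$.

On the real line the last factor has modulus $\prod_{m<k\le n}\min(1,1/(\lambda^2\ell_k|s|))$. So (2) yields
$$\int|\hat w(s)|\,(1+|s|)^{b+d}\,W_n(\lambda^2|s|)\,ds\le C(Cm^2)^m=(\ln T)^{o(1)}.\tag{4}$$

*Step 2: removing $Y$.* Let $z\in\mathcal C$, and let $h$ vanish on $X$. Let $\mathbf u$ be the unit vector pointing to $z$ from the centre of the ball containing $Y$. Then $(y-z)\cdot\mathbf u\le-a$ for $y\in Y$, so
$$g(x)=h(x)\,w\big(a+(x-z)\cdot\mathbf u\big)$$
vanishes on $X\cup Y$. Set
$$\Gamma(u)=\max_{0\le v\le u/(\lambda-1)}\frac{W(\lambda(u+v))}{W(\lambda v)}\ge1.$$
For all $u,v\ge0$ we have $W_n(\lambda(u+v))\le\Gamma(u)W_n(\lambda^2v)$. For $v\ge u/(\lambda-1)$ this follows from $u+v\le\lambda v$. For smaller $v$ it holds because $W_n(\lambda(u+v))/W_n(\lambda v)$ is nondecreasing in $n$.

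Now $|\hat g(\xi)|\le\int|\hat h(\xi-s\mathbf u)||\hat w(s)|\,ds$. Minkowski's inequality and (4) give
$$\|g\|_{n,1}\le(\ln T)^{o(1)}\|h\|_*,\qquad\|h\|_*:=\big\|\hat h(\xi)\,(1+|\xi|)^{b+d}\,\Gamma(|\xi|)\big\|_{L^2}.$$
Apply Lemma 11 with $J=T$ and $j=0$, and then (1):
$$\sigma_{X\cup Y}(z)\ge(\ln T)^{-o(1)}\,\frac{|h(z)|}{\|h\|_*}.\tag{5}$$

*Step 3: part 1.* Some $z\in\mathcal C$ has distance at least $c(K,\mathcal C)>0$ from $X$. Fix $\psi$ with $\hat\psi\in C_c^\infty$ and $\psi\ge1$ on $\mathcal D$, and take
$$h(x)=\psi(x)\prod_{x'\in X}|x-x'|^2.$$
Then $h(z)\ge c$, while $\hat h$ is uniformly bounded and supported in a fixed compact set. Hence $\|h\|_*\le C$, and (5) proves part 1.

*Step 4: part 2.* Since $V$ is monotone, the convergence in (RV) is uniform over bounded sets of dilation factors. As $(1+t)^\gamma-t^\gamma\le1$, it follows for large $u$ that
$$\ln\Gamma(u)\le(1+o(1))V(\lambda u)\le V(\lambda^2u).$$
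Thus $\|h\|_*\le C\|h\|_{\infty,2}$.

We construct $h$ by a dimension count in the manner of Landau (1967). Put $\omega=\omega_T/\lambda^5$. The $\mathcal C$-periodic trigonometric polynomials with frequencies of norm at most $\omega$ form a space of dimension $N\sim\lambda^{-5d}v_d|\mathcal C|\omega_T^d$. For large $T$, those that vanish at the points of $X$ interior to $\mathcal C$ form a subspace of dimension at least $\eta N/2$.

Let $(q_j)$ be an orthonormal basis of this subspace for the uniform probability measure on $\mathcal C$. The function $\sum|q_j|^2$ is at most $N$ everywhere, and its mean is at least $\eta N/2$. Let $\mathcal C'$ be the concentric cube of volume $(1-\eta/4)|\mathcal C|$. Then $\sum|q_j(z)|^2\ge\eta N/4\ge1$ at some $z\in\mathcal C'$. So the subspace contains a $q$ of unit norm with $|q(z)|\ge1$. The moduli of its coefficients sum to at most $\sqrt N$.

Fix a smooth $\chi_0$, supported in the interior of $\mathcal C$ and equal to $1$ near $\mathcal C'$. Put
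$$J=\lceil\omega_T^{d+1}\rceil,\quad n'=J^2,\quad m'=\lfloor\omega_T^{\gamma/2}\rfloor,\quad K'=\frac{\lambda^4}{\lambda-1},\quad g_0=q\cdot(\chi_0*\Phi_{m',n',K'}).$$
By Lemma 1.2, the support of the mollifier shrinks to $\{0\}$. For large $T$, therefore, $g_0$ vanishes on all of $X$ and $|g_0(z)|\ge1$.

Distinguishing whether $v\le(\lambda-1)\omega$ shows that $W_{n'}(\lambda^3(\omega+v))\le W(\lambda^4\omega)W_{n'}(K'v)$. With (2), this gives
$$\|g_0\|_{n',3}\le C\sqrt N\,(1+\omega)^{b+3d}\,W(\omega_T/\lambda)\,(Cm'^2)^{m'}=(\ln T)^{\lambda^{-\gamma}/2+o(1)},$$
where we used $\frac12\ln\ln T=V(\omega_T)=\omega_T^{\gamma+o(1)}$.

Lemma 11 with $j=2$ provides $h$ vanishing on $X$, with $|h(z)|\ge1$ and the same bound on $\|h\|_{\infty,2}$. Substituting in (5) proves part 2, for any $\varepsilon<(1-\lambda^{-\gamma})/2$. ∎

### 5.2 Finiteness of regret

The next two lemmas show that $(\ln T)^{-1/2}$ is the critical accuracy. Write $\bar\sigma_t=\sup_{\mathcal D}\sigma_t$. All supremum norms are over $\mathcal D$.

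**Lemma 12.** Suppose that all $M_k$ are finite. Run Algorithm 1, possibly with extra samples before or between rounds. The regret of the extra samples is not counted.

1. If $\bar\sigma_t\to0$ almost surely, then the total regret is almost surely finite.
2. Fix $\varepsilon>0$ and $n_0\ge2$, and let $T\le\infty$. Suppose that $\bar\sigma_t\le(\ln n)^{-1/2-\varepsilon}$ always holds at the start of round $n+1$, for $n_0\le n<T$. Then the expected regret of the first $T$ rounds is bounded by a finite constant independent of $T$.

**Proof.** Call $t$ *bad* if $\|f-\mu_t\|_{H^p}>1$. If $t$ is not bad, then $|f-\mu_t|\le\tau_t$, so a surrogate step has $r(x_{t+1})\le2\tau_t(x_{t+1})$.

The point $x^+$ is at least as good as every surrogate step of its round. Hence the cluster of round $n$ costs at most as much as those steps, plus $n^{-2}\operatorname{diam}(\mathcal D)\|\nabla f\|_\infty$. By Lemma 2, the regret is at most
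$$C+C\|\nabla f\|_\infty+4\|f\|_\infty\,\#\{\text{surrogate steps taken at bad times}\}.\tag{6}$$

For $p'>p$ we have the Sobolev interpolation inequality $\|g\|_{H^p}\le C\|g\|_{L^2}^{1-p/p'}\|g\|_{H^{p'}}^{p/p'}$. The posterior variance of each derivative of $f$ is at most its prior variance. So Hölder's inequality gives
$$s_t^2:=\mathbb E\big[\|f-\mu_t\|_{H^p}^2\mid\mathcal F_t\big]\le C_{p'}\,\bar\sigma_t^{\,2(1-p/p')}.$$

In part 1, it follows that the $H^p$-valued martingale $\mu_t$ converges to $f$ in mean square, and hence almost surely. Only finitely many times are bad, so (6) is finite.

In part 2, choose $p'$ with $(1+2\varepsilon)(1-p/p')\ge1+\varepsilon$. A centred Gaussian vector $Z$ in a Hilbert space with $\mathbb E\|Z\|^2\le s^2$ satisfies $\mathbb E\exp(\|Z\|^2/(4s^2))\le\sqrt2$, as one sees by diagonalizing its covariance. Each step of round $n+1$ is therefore bad with probability at most $\sqrt2\exp(-c(\ln n)^{1+\varepsilon})$. By Cauchy–Schwarz, the expectation of (6) is at most
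$$C+C\sum_{n\ge n_0}(n+1)^d\exp\big(-\tfrac c2(\ln n)^{1+\varepsilon}\big)<\infty.\qquad∎$$

**Lemma 13.** If a sequence of algorithms indexed by $T$ has $\mathbb ER_T=O(\sqrt T)$, then $\mathbb P\big(\bar\sigma_T\ge(\ln T)^{-1/2+\varepsilon}\big)\to0$ for every $\varepsilon>0$.

**Proof.** Let $z$ maximize $\sigma_T$, and let $y$ be the best observed value. Put
$$\mathcal A=\big\{\sigma_T(z)\ge(\ln T)^{-1/2+\varepsilon},\ \ y-\mu_T(z)\le(\ln T)^{\varepsilon/2}\big\}\in\mathcal F_T.$$
The second condition holds with probability tending to $1$, since $\mathbb E|y-\mu_T(z)|\le2\mathbb E\|f\|_\infty$.

On $\mathcal A$, the level $y+1$ is at most $o(\sqrt{\ln T})$ posterior standard deviations above $\mu_T(z)$. So $f(z)\ge y+1$ has conditional probability at least $T^{-o(1)}$. When this happens, $R_T\ge T$. Hence $\mathbb ER_T\ge T^{1-o(1)}\mathbb P(\mathcal A)$, which forces $\mathbb P(\mathcal A)\to0$. ∎

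In Theorems 6.2, 7.2 and 8, the kernel is regular and $\ell_k\to0$. The spectral density is then bounded below on compact sets, which has two consequences.

- The maximizer is almost surely unique. This holds for any continuous GP on a compact metric space with $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$ (Kim & Pollard, 1990, Lemma 2.6). By compactness, $r$ is bounded away from zero outside any neighbourhood of $x_M$.
- The space $\mathcal H$ contains every $h$ with $\hat h\in C_c^\infty$, so it is dense in $C(\mathcal D)$. The law of $f$ therefore has full support in $C(\mathcal D)$.

**Proof of Theorem 6.** Part 1 follows from Proposition 3.1 and Lemma 12.1.

For part 2, note that $R_\infty<\infty$ implies $x_t\to x_M$. The queries then have countable closure, so they miss some ball in $\mathcal D$ with rational centre and radius. Hence some fixed ball $B\subset\mathcal D$ is, with positive probability, never queried.

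Let $\chi_0\ge0$ be smooth, nonzero and compactly supported in $B$. Since $\sum\ell_k<\infty$, the function $h=\chi_0*\Phi_{m,\infty,1}$ is supported in $B$ for a large fixed $m$. By (2) and regularity, $h\in\mathcal H$.

For a large constant $K$, the event that $B$ is never queried and $\max(f+Kh)\ge\max f+1$ has positive probability. On this event, the algorithm run on $f+Kh$ with the same random seed makes the same queries, and each has regret at least $1$. By the Cameron–Martin theorem, the laws of $f+Kh$ and $f$ are equivalent. So the same failure has positive probability under the prior. ∎

**Proof of Theorem 7.** For part 1, apply Proposition 3.2 with $a=\operatorname{diam}\mathcal D$, and then Lemma 12.2 with $\varepsilon=1/2$ and $T=\infty$.

For part 2, suppose that the nondecreasing sequence $R_T^*$ is bounded, and choose algorithms with $\mathbb ER_T\le C$. Since $\operatorname{diam}\mathcal D>\rho$, there are an open ball $B$ meeting $\mathcal D$ and a cube $\mathcal C\subset\mathcal D$ at distance $a>\rho$ from each other.

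By full support, $\Delta=\inf_{\mathcal D\setminus B}r$ is positive with positive probability. At most $R_T/\Delta$ queries lie outside $B$. By Markov's inequality, there is a fixed $K$ such that this number is at most $K$ with probability bounded away from zero, uniformly in $T$. On that event, Proposition 5.1 gives $\bar\sigma_T\ge(\ln T)^{-o(1)}$. This contradicts Lemma 13. ∎

**Proof of Theorem 8.** Fix $\eta\in(0,1)$. Tile $\mathbb R^d$ by cubes of side $\eta$, and keep the finitely many that meet $\mathcal D$.

**Upper bound.** We use the following procedure, stopped after $T$ samples.

- U₁: Sample $o(\omega_T^d)$ points that become dense in $\mathcal D$ as $T\to\infty$. Let $\hat x$ be the best of them.
- U₂: Call a cube *near* if it lies in $B(\hat x,\rho-2\eta)$, and *far* otherwise. Sample the set $Z_{\mathcal C}$ of Lemma 4 in every far cube.
- U₃: Run Algorithm 1, keeping all earlier data. If some round uses a point $x^+$ with $|x^+-\hat x|>\eta$, then after the first such round sample $Z_{\mathcal C}$ in every near cube.

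Consider the start of round $n+1$, for $n$ large. On cubes whose set $Z_{\mathcal C}$ has been sampled, $\sigma_t\le(\ln T)^{-1/2-\varepsilon}$, and we may take $\varepsilon\le1/2$. Every other cube is near, so $\rho>2\eta$ and the cube lies within $\rho-\eta$ of the latest $x^+$. There $\sigma_t\le1/\ln n$ by Proposition 3.2. Lemma 12.2 shows that the steps of Algorithm 1 cost $O(1)$ in expectation. Step U₁ costs $o(\omega_T^d)$.

It remains to count the sets $Z_{\mathcal C}$. By continuity and uniqueness of the maximizer, with probability tending to $1$ we have
$$\{x:f(x)\ge f(\hat x)\}\subset B(x_M,\eta/2).$$
On this event the sets in near cubes are never sampled, and no far cube is contained in $B(x_M,\rho-3\eta)$. Off this event, all the sets together cost at most $C\omega_T^d\|f\|_\infty$, which contributes $o(\omega_T^d)$ to the expectation. Therefore
$$\limsup_{T\to\infty}\frac{R_T^*}{\omega_T^d}\le(1+\eta)\,v_d\;\mathbb E\sum_{\mathcal C\not\subset B(x_M,\rho-3\eta)}|\mathcal C|\max_{\mathcal C\cap\mathcal D}r.\tag{7}$$

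**Lower bound.** Choose algorithms with $\mathbb ER_T\le R_T^*+1$. By (7), $\mathbb ER_T=O(\omega_T^d)$, and $\omega_T=(\ln\ln T)^{1/\gamma+o(1)}$.

- L₁: Let $Y$ be the set of queries in $B(x_M,\eta)$, and $X$ the set of remaining queries. Since $r$ is almost surely bounded away from zero outside this ball, Markov's inequality gives $|X|\le\omega_T^{d+1}$ with probability tending to $1$.
- L₂: Take $a=\rho+\eta$, and let $\varepsilon$ be small enough for Proposition 5.2 to hold for every cube of the tiling contained in $\mathcal D$. By Lemma 13, $\bar\sigma_T<(\ln T)^{-1/2+\varepsilon}$ with probability tending to $1$.

Proposition 5 is deterministic and uniform over designs and balls, so it applies to these random sets. When both events occur, each cube $\mathcal C\subset\mathcal D$ at distance at least $\rho+2\eta$ from $x_M$ has more than $(1-\eta)v_d|\mathcal C|\omega_T^d$ queries in its interior. Hence
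$$\liminf_{T\to\infty}\frac{R_T^*}{\omega_T^d}\ge(1-\eta)\,v_d\;\mathbb E\sum_{\substack{\mathcal C\subset\mathcal D\\ \operatorname{dist}(\mathcal C,x_M)\ge\rho+2\eta}}|\mathcal C|\min_{\mathcal C}r.\tag{8}$$

Finally, let $\eta\to0$. The function $r$ is continuous, and the boundaries of $\mathcal D$ and $B(x_M,\rho)$ have measure zero. So the sums in (7) and (8) both converge almost surely to $\int_{\mathcal D\setminus B(x_M,\rho)}r$. They are bounded by $C\|f\|_\infty$, and dominated convergence completes the proof. ∎
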